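# When Regularity Pays: Age Exponents of Blind OFDMA Scheduling over Reversible Markov Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** A blind OFDMA scheduler observes neither the channel nor the age of information (AoI). For i.i.d. channels, Han et al. prescribe clustered round-robin in time and a random equal split of the sub-carriers. We study how far this can be improved, for $I$ users and a fixed cluster size $l$, when the fading is a finite reversible Markov chain with nonnegative eigenvalues.

Suppose first that the chain runs along frequency, has positive transition probabilities, and is redrawn in every slot. Then equally spaced sub-carriers have the best error exponent among all patterns of the same size, for every error model that depends only on how often each fading state occurs. The resulting exponent of the excess mean AoI is at most $l$ times that of the random split, and the factor $l$ is sharp.

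Suppose instead that the chain runs along time and the shares are equal. Then round-robin has the best age-violation exponent if $l$ divides $I$. Without divisibility it can lose. For $I=al-1$ with $a\ge2$ and $l\ge50a$, we construct a birth–death channel on which a less regular periodic schedule has an exponentially smaller violation probability.

**Index Terms:** Age of information, blind scheduling, OFDMA, interleaving, Markov fading, error exponent.

## I. Introduction

The age of information [1] measures how stale a receiver's knowledge of a source is. In large networks of simple user equipment (UE), collecting ages and channel states may cost too much, so the scheduler has to work blindly. Han, Zhu, Jiang, Sun and Schotten [2] studied this problem for OFDMA with finite-blocklength packets [3]. Their scheduler serves $l$ UEs per slot in round-robin (RR) order and splits the sub-carriers among them equally and at random.

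Their analysis assumes that the channel is i.i.d. over slots and sub-carriers. The fading in their system-level simulation, however, is coherent over about 60 sub-carriers and 70 slots. Under such memory, the positions of a UE's resources matter as well as their number.

The usual principle for open-loop problems is that the most regular pattern is best. Hajek [4] proved this for multimodular costs, and Altman, Gaujal and Hordijk [5] developed it into a general theory. For AoI, evenly placed cyclic patterns are optimal for two sources with error-free links [6]. With independent errors, Wegener and Jorswieck [7] showed that varying the blocklength can help, especially under an exponential age penalty. The schedulers for Markov channels in [8], [9] use acknowledgments or channel observations. In the frequency domain, equally spaced sub-carrier groups maximize the high-SNR diversity and coding gains of precoded OFDM on Rayleigh multipath channels [10]. Rectangular and random interleavers for Markov channels are analyzed in [11]. We know of no earlier converse for the error exponent over all patterns on multi-state Markov fading.

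We prove such a converse and show where the regularity principle stops. Throughout, the fading is a finite reversible chain with nonnegative eigenvalues.

*i)* With memory in frequency and positive transition probabilities, no set of $b$ out of $lb$ sub-carriers has a packet error rate (PER) below that of the equally spaced set by more than a factor $e^{O(\sqrt b\ln b)}$. The PER may be any function of the state counts. This determines the optimal exponent of the excess mean AoI.

*ii)* In the same model, the exponent of the random split of [2] can be improved by a factor of at most $l$. Two-state channels approach this factor.

*iii)* With memory in time and equal shares, RR minimizes the age-violation probability up to a constant factor when $l\mid I$. For $I=al-1$ with $a\ge2$ and $l\ge50a$, it can be beaten exponentially, even on a birth–death channel whose PER decreases with the state.

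The converses rest on one fact, which we have not seen stated before: the Donsker–Varadhan rate function [12] of the sampled chain is concave in the sampling distance. Our proof combines a reflection argument with the positivity of the Sinkhorn divergence, due to Feydy et al. [13].

Sec. II sets up the model. Sec. III treats memory in frequency, Sec. IV treats memory in time, and Sec. V concludes. Full proofs are in the appendices.

## II. System Model

There are $I$ UEs and $M=lb$ sub-carriers, with $l\le I$. In every slot the scheduler selects $l$ UEs and partitions the sub-carriers among them. Each selected UE sends one fresh packet. Ages are measured in slots: $h_i(0)=1$, and $h_i(t)=1$ if UE $i$ succeeds in slot $t$, while $h_i(t)=h_i(t-1)+1$ otherwise.

A schedule $\pi$ is *blind* if it is independent of the fading and of the decoding noise. It may be randomized and may depend on the channel law. *Clustered RR* serves the UEs $(t-1)l+1,\dots,tl$, taken modulo $I$, in slot $t$.

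We use the excess mean AoI and the violation probability,

$$
\Delta_\pi=\limsup_{t'\to\infty}\frac1{It'}\sum_{t\le t'}\sum_i\mathbb E\,h_i(t)-h_0,
\qquad
v_\pi(T)=\limsup_{t'\to\infty}\frac1{It'}\sum_{t\le t'}\sum_i\Pr(h_i(t)>T).
$$

Here $h_0=\sum_{j\ge0}(1-jl/I)_+$ is the minimum mean AoI without errors, which RR attains.

A transition matrix $P$ on a finite set $\mathcal X$ is *admissible* if it is irreducible and reversible and its eigenvalues are nonnegative. Its stationary law is denoted by $\sigma$. Positively correlated Gilbert–Elliott channels are admissible. So are the birth–death models of Rayleigh fading [14] whenever their holding probabilities are at least $1/2$. Sampling an irreducible reversible continuous-parameter chain gives an admissible matrix with positive entries.

**Model F (memory in frequency).** The matrix $P$ is admissible and $p_0=\min_{u,v}P(u,v)>0$. In each slot, each UE sees an independent stationary path $X_1,\dots,X_M$ across the band. For a set $S$ of sub-carriers, the vector $N_S\in\mathbb N^{\mathcal X}$ counts how often each state occurs on $S$. A packet sent on $S$ fails with probability $\varphi(N_S)$, so its PER is

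$$\varepsilon(S)=\mathbb E\,\varphi(N_S).$$

The function $\varphi$ takes values in $[0,1]$ and is otherwise arbitrary. It may be an outage indicator, or the normal approximation used in [2],

$$
\varphi(N)=Q\left(\frac{(n\sum_uN_uC_u-\tau)\ln2}{\sqrt{n\sum_uN_uV_u}}\right).\tag{1}
$$

In (1), $n$ is the slot length in symbols, $\tau$ is the payload, and $C_u,V_u$ are the capacity and dispersion in state $u$. If $\varphi$ is nonincreasing in every count, we allow unequal shares. Otherwise every selected UE receives $b$ sub-carriers.

**Model T (memory in time).** The matrix $P$ is admissible and may have zero entries. All shares equal $b$. Each UE has a stationary state process $X_i(t)$ with transition matrix $P$, common to all its sub-carriers. Given the states, packets fail independently, with probability $\varphi(u)\in(0,1]$ in state $u$.

## III. Analyses: Blind Sub-carrier Assignment with Memory in Frequency

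### A. The Value of Distance: A Concave Rate Function

Let $R_x(u,v)=\sigma(u)P^x(u,v)$, and let $D$ denote relative entropy. For a law $\mu$ on $\mathcal X$, put $J_0(\mu)=0$ and

$$
J_x(\mu)=\min_\Gamma D(\Gamma\|R_x)-D(\mu\|\sigma),\qquad x\ge1,\tag{2}
$$

where $\Gamma$ ranges over the laws on $\mathcal X^2$ with both marginals $\mu$. This is the Donsker–Varadhan rate function of $P^x$.

**Lemma 1.** *For admissible $P$ and every $\mu$, the sequence $(J_x(\mu))_{x\ge0}$ is nondecreasing and concave, and it converges to $D(\mu\|\sigma)$.*

The proof in Appendix A has three steps:

1. $J_x(\mu)$ is the least cost of a closed walk of length $x$ from $\mu$ in the space of laws.
2. A step between two laws costs at least the average of the costs of pausing at them.
3. Inserting a pause lengthens the walk, and reflecting one of its halves shortens it. The saving from the second operation is at least the cost of the first.

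### B. Optimal Assignment: The Comb

The *comb assignment* gives the $j$-th UE of the cluster the sub-carriers $j,j+l,\dots,j+(b-1)l$. All combs have the same PER, denoted by $\varepsilon_{\rm c}$. Define

$$
\eta_b=\ln\frac1{p_0}+|\mathcal X|\ln(b+1)+|\mathcal X|\sqrt{\frac b{2p_0}}\,\ln\frac b{p_0^2},
\qquad
\Phi=\sum_N\varphi(N)e^{-bJ_l(N/b)},
$$

where $N$ ranges over the count vectors with total $b$.

**Theorem 1.** *In Model F, $e^{-\eta_b}\Phi\le\varepsilon_{\rm c}\le\Phi$. Moreover, every $S\subseteq\{1,\dots,lb\}$ with $|S|=b$ satisfies*

$$
e^{-\eta_b}\,\varepsilon_{\rm c}\;\le\;\varepsilon(S)\;\le\;e^{2\eta_b}\,\varepsilon_{\rm c}^{1/l}.\tag{3}
$$

The comb uses no knowledge of $P$ or $\varphi$, whereas $S$ may be tailored to both.

Now fix $I,l,P$ and let $b\to\infty$, with $\varphi=\varphi_b$ depending on $b$.

**Corollary 1.** *In Model F, suppose that $E=\lim_b-\frac1b\ln\varepsilon_{\rm c}$ exists and $0<E<\infty$.*

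1. *Every sequence of blind schedules has $\limsup_b-\frac1b\ln\Delta_\pi\le E$.*
2. *Clustered RR with combs has $-\frac1b\ln\Delta_\pi\to E$.*
3. *Clustered RR with any blind equal-share assignment has $\liminf_b-\frac1b\ln\Delta_\pi\ge E/l$.*

The limit $E$ exists whenever

$$
-\tfrac1b\ln\varphi_b(N)-\psi(N/b)\to0\ \text{ uniformly over $N$ with total $b$, for a continuous $\psi$.}\tag{4}
$$

In that case

$$
E=\min_\mu\,[J_l(\mu)+\psi(\mu)].\tag{5}
$$

These statements are proved in Appendix B.

### C. The Loss of the Random Assignment

The scheduler of [2] combines RR with a uniformly random equal partition. The partition may be redrawn in every slot or drawn once and kept. We say that this scheduler has *exponent at most $E'$* if, for every $E''>E'$, its excess AoI is at least $e^{-bE''}$ for large $b$. For a partition drawn once, this must hold with probability tending to one over the draw.

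**Theorem 2.** *In Model F with $l\ge2$, the following hold for both versions of the random assignment.*

1. *Assume (4), that $P$ is invertible, and that the minimum in (5) is attained at some $\mu\ne\sigma$. Then the random assignment has exponent at most $E'$ for some $E'<E$.*
2. *For every $\zeta>0$, there are a two-state chain and a PER of the form (1) for which $0<E<\infty$ and the random assignment has exponent at most $(1+\zeta)E/l$.*

The proof is in Appendix C. Together with Corollary 1, it shows that the supremum of the possible improvement in exponent is exactly $l$. In the worst case, randomizing therefore guarantees no more than assigning contiguous blocks.

**Remark.** Approaching the factor $l$ takes extreme parameters. For a moderate example, take $l=2$ and a two-state chain with $\sigma(0)=0.1$ and second eigenvalue $0.5$. Let a packet fail exactly when all its sub-carriers are in state 0. A gap of length $x$ then contributes $-\ln(0.1+0.9\cdot2^{-x})$ to $-\ln\varepsilon(S)$. The exponents are about $1.12$ for the comb, $1.02$ for a typical random set, and $0.60$ for a contiguous block.

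## IV. Extension: Round-Robin with Memory in Time

### A. Optimality under Divisibility

If $l\mid I$, RR gives every UE a comb in time, and Lemma 1 applies again (Appendix D).

**Theorem 3.** *In Model T, let $\alpha=I/l$ be an integer, and put $\Lambda=\inf_\mu[J_\alpha(\mu)-\sum_u\mu(u)\ln\varphi(u)]$. For every blind schedule $\pi$ and every integer $T\ge1$,*

$$
v_\pi(T)\ge\Big(\min_u\sigma(u)\Big)e^{-\Lambda T/\alpha},
\qquad
v_{\rm RR}(T)\le e^{-\Lambda\lfloor T/\alpha\rfloor}.
$$

### B. A Less Regular Schedule Can Be Exponentially Better

If $l\nmid I$, RR gives every UE the most regular sequence of density $l/I$ in the sense of [4]. One might expect it to remain optimal, as it does on i.i.d. channels.

Take $I=al-1$. Under RR, UE $i$ transmits in the slots $\lceil(i+kI)/l\rceil=ak+\lceil(i-k)/l\rceil$, $k\ge0$. Each period of $I$ slots thus has the gaps

$$
a-1,\ \underbrace{a,\dots,a}_{l-1}.\tag{6}
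$$

We compare this with the gaps

$$
a-1,\ a+1,\ a,\ a-1,\ \underbrace{a,\dots,a}_{l-4}.\tag{7}
$$

Let $\mathcal D\subset\mathbb Z_I$ be an $l$-element set with cyclic gaps (7). The schedule $\pi^*$ serves UE $i$ in slot $t$ exactly when $t-i\in\mathcal D$. It is blind, serves $l$ UEs in every slot, and gives all UEs the same rate.

**Theorem 4.** *Let $a\ge2$ and $l\ge50a$ be integers, and let $I=al-1$. There is an instance of Model T, with an admissible birth–death chain on $\{0,\dots,l\}$ and a strictly decreasing PER $\varphi\le1/2$, such that*

$$
v_{\pi^*}(T)\le C\,2^{-T}\,v_{\rm RR}(T)\qquad\text{for all }T\ge1,
$$

*with $C$ independent of $T$. In particular, for some $\theta>0$ the long-run average of $\mathbb E\,e^{\theta h_i(t)}$ is finite under $\pi^*$ and infinite under RR.*

The construction is in Appendix E. Under RR, a long outage can follow a path that sits in the worst state during each short gap and climbs to better states in between. Under (7), a competitive path must be at levels $z-1$, $z$ and $z-2$ during the three irregular gaps, for some $z$. We choose the channel so that every such triple is penalized while the RR path is unaffected.

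## V. Conclusion

On the frequency-Markov channels of Model F, combs attain the best exponent of the excess mean AoI at a fixed cluster size. They improve on the exponent of the random split of [2] by a factor of up to $l$, and this bound is sharp. On the time-Markov channels of Model T, RR has the best violation exponent when $l\mid I$ and can fail to have it otherwise.

These results concern exponents. In Sec. III the excess mean AoI tends to zero under both assignments. Theorem 4 concerns the tail of the age and does not decide whether RR minimizes its mean. Memory in both directions at once, and the full set of pairs $(I,l)$ for which RR is always tail-optimal, are not settled here.

## Appendix A: Proof of Lemma 1

The matrix $R_x$ is symmetric and positive semidefinite. Its rows are nonzero, so its diagonal is positive. In particular, the chain is aperiodic. For laws $\mu,\nu$, define

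$$
c_x(\mu,\nu)=\min_\Gamma D(\Gamma\|R_x)-\tfrac12D(\mu\|\sigma)-\tfrac12D(\nu\|\sigma),
$$

where $\Gamma$ ranges over the couplings of $\mu$ and $\nu$. This cost is symmetric, lies in $[0,\infty]$ by data processing, and satisfies $c_x(\mu,\mu)=J_x(\mu)$.

**Step 1: walks.** Let $X_S$ be the chain sampled at $k$ positions with gaps $x_1,\dots,x_{k-1}$. Let $Y=(Y_1,\dots,Y_k)$ be any random sequence, with marginals $\mu_1,\dots,\mu_k$. Writing $D(Y\|X_S)$ for the relative entropy of the laws, we have

$$
D(Y\|X_S)\ge\tfrac12D(\mu_1\|\sigma)+\tfrac12D(\mu_k\|\sigma)+\sum_{j<k}c_{x_j}(\mu_j,\mu_{j+1}).\tag{8}
$$

To see this, expand the left side by the chain rule. The first term is $D(\mu_1\|\sigma)$. By convexity, the term of $Y_{j+1}$ does not increase if we condition on $Y_j$ alone. It then equals $D(\Gamma_j\|R_{x_j})-D(\mu_j\|\sigma)$, where $\Gamma_j$ is the law of $(Y_j,Y_{j+1})$. Summing gives (8). Equality holds for the Markov sequence formed from optimal couplings.

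Take $x+1$ consecutive positions, and minimize $D(Y\|X_S)$ over all $Y$ whose two end marginals are $\mu$. The minimum is $\min_\Gamma D(\Gamma\|R_x)$: data processing gives the lower bound, and filling in the interior with the conditional law of the chain attains it. Comparing with (8) gives

$$
J_x(\mu)=\min\Big\{\sum_{j=1}^xc_1(\mu_{j-1},\mu_j):\ \mu_0=\mu_x=\mu\Big\}.\tag{9}
$$

**Step 2: moving costs at least as much as pausing.** We claim that

$$
c_x(\mu,\nu)\ge\tfrac12J_x(\mu)+\tfrac12J_x(\nu).\tag{10}
$$

This is the inequality of [13]. We include a proof because $R_x$ may be singular or have zero entries.

Maximize $\sum_u\mu(u)\ln\xi(u)-\frac12\xi^{\sf T}R_x\xi$ over vectors $\xi$ that are positive on the support of $\mu$ and zero elsewhere. A maximizer exists because $R_x$ has nonnegative entries and a positive diagonal. It satisfies $\xi(u)(R_x\xi)(u)=\mu(u)$. Hence $\xi^{\sf T}R_x\xi=1$, and

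$$
\Gamma^*(u,v)=\xi(u)R_x(u,v)\xi(v)\tag{11}
$$

couples $\mu$ with itself, with $D(\Gamma^*\|R_x)=2\sum_u\mu(u)\ln\xi(u)$.

Let $\xi'$ be the corresponding vector for $\nu$. Cauchy–Schwarz gives $\xi^{\sf T}R_x\xi'\le1$. By the log-sum inequality, every coupling $\Gamma$ of $\mu$ and $\nu$ satisfies

$$
D(\Gamma\|R_x)-\sum_u\mu(u)\ln\xi(u)-\sum_v\nu(v)\ln\xi'(v)\ge-\ln(\xi^{\sf T}R_x\xi')\ge0.
$$

For $\nu=\mu$, this shows that (11) is optimal in (2). For general $\nu$, it then gives (10).

**Step 3: reflection.** Fix $x\ge1$ and an optimal walk $\mu_0,\dots,\mu_x$ in (9). Put $s=\min_jJ_1(\mu_j)\ge0$. Repeating a law that attains this minimum gives

$$
J_{x+1}(\mu)\le J_x(\mu)+s.\tag{12}
$$

We next show that

$$
J_{x-1}(\mu)\le J_x(\mu)-s.\tag{13}
$$

Write $x=2m+1$ or $x=2m+2$. Let $A$ and $A'$ be the costs of the first and the last $m$ steps.

If $x=2m+1$, the middle step costs at least $s$ by (10). Traversing either end segment out and back gives closed walks of length $2m$ with costs $2A$ and $2A'$. Thus $J_{x-1}(\mu)\le A+A'\le J_x(\mu)-s$.

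If $x=2m+2$, then by (10) the two middle steps cost at least $\frac12J_1(\mu_m)+s+\frac12J_1(\mu_{m+2})$. Going out, pausing once and returning gives closed walks of length $2m+1$ with costs $2A+J_1(\mu_m)$ and $2A'+J_1(\mu_{m+2})$. Their average is at most $J_x(\mu)-s$.

This proves (13), and hence monotonicity. Adding (12) and (13) gives concavity. Finally, $R_x\to\sigma\otimes\sigma$, and the minimum of $D(\Gamma\|\sigma\otimes\sigma)$ over couplings of $\mu$ with itself is $2D(\mu\|\sigma)$. This gives the limit. ∎

We record one consequence. If all gaps are at least $g\ge1$, then (8), (10) and Lemma 1 give

$$
D(Y\|X_S)\ge\sum_{j=1}^kJ_g(\mu_j).\tag{14}
$$

## Appendix B: Proofs of Theorem 1 and Corollary 1

**Lemma 2.** *In Model F, let $|S|=b$, with gaps $x_1,\dots,x_{b-1}$ all at least $g\ge1$. For every count vector $N=b\mu$ with total $b$,*

$$
\exp\Big(-\sum_{j<b}J_{x_j}(\mu)-\eta_b\Big)\le\Pr(N_S=N)\le e^{-bJ_g(\mu)}.
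$$

*Proof.* Put $F(N)=-\ln\Pr(N_S=N)$.

For the upper bound we use Csiszár's conditioning device [15]. Let $Y$ have the law of $X_S$ given $N_S=N$. Then $D(Y\|X_S)=F(N)$, and the marginals of $Y$ average to $\mu$. The function $J_g$ is convex, since the quantity minimized in (2) is the relative entropy of $\Gamma$ with respect to $\mu(u)P^g(u,v)$, which is jointly convex. So (14) gives $F(N)\ge bJ_g(\mu)$.

For the lower bound, let $Y$ be the Markov sequence formed from the couplings (11) for the gaps $x_j$. All its marginals equal $\mu$. The entries of $\sigma$ and of every $P^x$ lie in $[p_0,1]$. Equality in (8) therefore gives

$$
D(Y\|X_S)\le\ln(1/p_0)+\sum_{j<b}J_{x_j}(\mu).\tag{15}
$$

Each transition kernel of $Y$ satisfies

$$
\frac{P^x(u,v)\xi(v)}{\sum_wP^x(u,w)\xi(w)}\ge p_0\frac{\xi(v)}{\sum_w\xi(w)},
$$

so it contracts total variation by the factor $1-p_0$. Hence the indicators of $Y_j=u$ and $Y_k=u$ have covariance at most $(1-p_0)^{|j-k|}$. The count vector $N(Y)$ has mean $N$, and each coordinate has variance at most $2b/p_0$. Thus

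$$
\tfrac12\mathbb E\|N(Y)-N\|_1\le|\mathcal X|\sqrt{b/(2p_0)}.\tag{16}
$$

Replacing the first occurrence of a state $u$ in a sequence by $v$ multiplies its probability under $X_S$ by at least $p_0^2$. This map is at most $b$-to-one. Iterating, for every count vector $N'$ with total $b$,

$$
F(N)\le F(N')+\tfrac12\|N'-N\|_1\ln(b/p_0^2).\tag{17}
$$

There are at most $(b+1)^{|\mathcal X|}$ count vectors, so data processing gives

$$
D(Y\|X_S)\ge\mathbb E\,F(N(Y))-|\mathcal X|\ln(b+1).
$$

Combining this with (15)–(17) proves the lower bound. ∎

*Proof of Theorem 1.* The gaps of $S$ sum to less than $lb$. Append one more gap so that the $b$ gaps sum to $lb$. Lemma 1 and Jensen's inequality give $\sum_{j<b}J_{x_j}(\mu)\le bJ_l(\mu)$. By Lemma 2, $\varepsilon(S)\ge e^{-\eta_b}\Phi$ for every $S$, including a comb. Lemma 2 with $g=l$ gives $\varepsilon_{\rm c}\le\Phi$.

It remains to prove the upper bound in (3). Concavity and $J_0=0$ give $J_1\ge J_l/l$. Using Lemma 2 with $g=1$, and $\varphi\le\varphi^{1/l}$,

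$$
\varepsilon(S)\le\sum_N\big(\varphi(N)e^{-bJ_l(N/b)}\big)^{1/l}\le(b+1)^{|\mathcal X|}\Phi^{1/l}\le e^{2\eta_b}\varepsilon_{\rm c}^{1/l}.\qquad∎
$$

Since $R_x$ has positive entries and the set of couplings varies continuously with $\mu$, each $J_x$ is continuous. The sum $\Phi$ has polynomially many terms, so (4) implies (5).

*Proof of Corollary 1.* Suppose that the expected number of failed packets in each slot is at least $\varepsilon'$. At a time $t\ge j$, the expected number of UEs with age at most $j$ is then at most $j(l-\varepsilon')$. For $t\ge I$, the mean age is therefore at least $\sum_{j=0}^I(1-j(l-\varepsilon')/I)_+$. Each term is at least the corresponding term of $h_0$, and the term $j=1$ exceeds it by $\varepsilon'/I$. Hence

$$
\Delta_\pi\ge\varepsilon'/I.\tag{18}
$$

In every slot some selected UE has at most $b$ sub-carriers. If it has fewer, then $\varphi$ is nonincreasing, and enlarging its set to size $b$ cannot increase its PER. Theorem 1 thus allows $\varepsilon'=e^{-\eta_b}\varepsilon_{\rm c}$. This proves part 1.

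Under RR, the age exceeds its error-free value by at most $\lceil I/l\rceil$ times the current number of consecutive failures. If every assigned set has PER at most $\varepsilon''<1$, independence across slots gives

$$
\Delta_\pi\le\lceil I/l\rceil\,\varepsilon''/(1-\varepsilon'').
$$

Taking $\varepsilon''=\varepsilon_{\rm c}$ proves part 2. Taking $\varepsilon''=e^{2\eta_b}\varepsilon_{\rm c}^{1/l}$ proves part 3. ∎

## Appendix C: Proof of Theorem 2

A given part $S$ of the random partition is a uniform $b$-subset of $\{1,\dots,lb\}$. By (18), both versions of the assignment have exponent at most $E'$ if, for each $E''>E'$, we have $\varepsilon(S)\ge e^{-bE''}$ with probability tending to one.

The membership indicators of $S$ are exchangeable, and any fixed number of them are asymptotically i.i.d. with mean $1/l$. By Chebyshev's inequality, the frequency of every fixed local pattern converges in probability to its i.i.d. value.

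**Part 1.** The fraction of gaps equal to $x$ tends to $\rho_x=\frac1l(1-\frac1l)^{x-1}$. Apply Lemma 2 to count vectors with $N/b\to\mu$. The functions $J_x$ are continuous and bounded by $\ln(1/p_0)$, so we may take

$$
E'=\sum_{x\ge1}\rho_xJ_x(\mu)+\psi(\mu).
$$

The law $\rho$ has mean $l$ and full support. By Lemma 1, $E'\le E$, with equality only if $J_x(\mu)$ is affine on $x\ge1$. Being bounded, it would then equal its limit $D(\mu\|\sigma)$ for all $x\ge1$. However, (9) and the coupling $\mu(u)P(u,v)$ give

$$
J_2(\mu)\le2c_1(\mu,\mu P)\le D(\mu\|\sigma)-D(\mu P\|\sigma).
$$

Since $P$ is invertible and $\mu\ne\sigma$, we have $\mu P\ne\sigma$. Hence $E'<E$.

**Part 2.** Fix an integer $L\ge2$ and $r\in(0,1/2)$, and put $\beta=l^{-L}$. On $\{0,1\}$ let

$$
P(u,v)=r\,\mathbf 1\{u=v\}+(1-r)\sigma(v),\qquad\sigma(0)=r^l.
$$

This chain is reversible, with positive entries and eigenvalues $1$ and $r$. Let the SNR be 0 in state 0 and 1 in state 1, so that $(C_0,V_0)=(0,0)$ and $(C_1,V_1)=(1,3/4)$. Use (1) with $\tau=(1-\beta)nb$, and set $\varphi=1$ when $N_1=0$. Since $-\ln Q(z)=z_+^2/2+O(\ln(2+z_+))$, condition (4) holds with

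$$
\psi(\mu)=\tfrac23\,n(\ln2)^2\,\frac{(\beta-\mu(0))_+^2}{\mu(1)},
$$

read as 0 when $\mu(0)\ge\beta$. Thus $E$ exists and is finite.

Cut the band into consecutive blocks of length $L$. The number of blocks contained in $S$, divided by $b$, tends in probability to $l\beta/L$. So with probability tending to one, $S$ contains $\lceil\beta b/L\rceil$ whole blocks. We have $P(0,0)\ge r$ and $P^x(0,0)\ge r^l$ for all $x$. These blocks are therefore entirely in state 0 with probability at least $r^{(l+L-1)\lceil\beta b/L\rceil}$. On that event $\varphi\ge1/2$. We may thus take

$$
E'=\beta(1+l/L)\ln(1/r).
$$

On a comb, each sample is in state 0 with probability at most $2r^l$, given the earlier samples. With $\beta'=\beta(1-1/L)$, a union bound shows that at least $\beta'b$ zeros occur with probability at most $2^b(2r^l)^{\beta'b}$. With fewer zeros, $\psi\ge\frac23n(\beta\ln2/L)^2$. For $n$ large enough, it follows that

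$$
E\ge\beta(1-1/L)\,l\ln(1/r)-2\ln2.
$$

Choose $L$ large, then $r$ small, then $n$ large. This gives $E>0$ and $E'\le(1+\zeta)E/l$. ∎

## Appendix D: Proof of Theorem 3

Put $\omega=-\ln\varphi$. For $t\ge T$, the event $h_i(t)>T$ means that all transmissions of UE $i$ in the last $T$ slots fail. Condition on the schedule, and let these transmissions occupy a set $S$ of $k$ slots. By the Gibbs variational principle,

$$
-\ln\Pr(\text{all fail})=\min_Y\Big[D(Y\|X_S)+\sum_{j=1}^k\mathbb E\,\omega(Y_j)\Big].\tag{19}
$$

Under RR all gaps equal $\alpha$, and $k\ge\lfloor T/\alpha\rfloor$. By (14), the right side of (19) is at least $k\Lambda$. This proves the upper bound.

For the lower bound, fix $\mu$. By Lemma 1 there are $A,s\ge0$ such that $J_x(\mu)\le A+sx$ for all $x\ge0$, with equality at $x=\alpha$. In (19), use the Markov sequence formed from the couplings (11). Equality in (8) gives

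$$
\Pr(\text{all fail})\ge\Big(\min_u\sigma(u)\Big)\exp\big(-k(A+\langle\mu,\omega\rangle)-sT\big).
$$

This also holds for $k=0$. The average of $k$ over the UEs is exactly $T/\alpha$. By Jensen's inequality, the average probability is at least

$$
\Big(\min_u\sigma(u)\Big)\exp\Big(-\frac T\alpha\big(J_\alpha(\mu)+\langle\mu,\omega\rangle\big)\Big).
$$

Optimizing over $\mu$ completes the proof. ∎

## Appendix E: Proof of Theorem 4

**The channel.** Put $\kappa=6a^2$ and $\delta=6^{-I}$. The hypothesis gives $I\ge50a^2-1\ge8\kappa$. On the *levels* $s\in\{0,\dots,l\}$, define

$$
U(s)=Is+\kappa\chi(s),\qquad\chi(0)=0,\quad\chi(1)=2,\quad\chi(s)=1\ \ (s\ge2).
$$

Every increment of $U$ is at least $I-\kappa$. Let $W(s,s')=\delta^{w(s,s')}$ for $|s-s'|\le1$ and $W(s,s')=0$ otherwise, where

$$
w(s,s')=\frac{a-1}2|U(s)-U(s')|-\frac{U(s)+U(s')}2-\frac{s+s'}2.
$$

After a symmetric diagonal scaling, $W$ is tridiagonal with unit diagonal and off-diagonal entries below $1/2$. Hence $W$ is positive definite. Let $\lambda$ be its Perron eigenvalue and $f>0$ the corresponding unit eigenvector. Set

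$$
P(s,s')=\frac{W(s,s')f(s')}{\lambda f(s)},\qquad\varphi(s)=\tfrac12\delta^{aU(s)}.
$$

Then $P$ is an admissible birth–death chain with $\sigma=f^2$, and $\varphi\le1/2$ is strictly decreasing.

**Outage as a sum over paths.** Consider $k$ whole periods of (6) or (7), occupying the slots $0,\dots,kI$, with transmissions at both ends. Up to factors bounded above and below independently of $k$, the probability that all these transmissions fail is

$$
(2^{-l}\lambda^{-I})^k\sum_x\delta^{H(x)}.\tag{20}
$$

The sum runs over level paths with $|x_t-x_{t-1}|\le1$. There are at most $(l+1)3^{kI}$ such paths. The cost of a path is

$$
H(x)=\sum_{\text{gaps}}B-\operatorname{area}(x),\qquad\operatorname{area}(x)=\sum_{t=1}^{kI}\frac{x_{t-1}+x_t}2.
$$

For a gap of length $d$, with $U$-values $u_0,\dots,u_d$ and increments $\nabla_t=u_t-u_{t-1}$, the term $B$ is

$$
\begin{aligned}
B&=\frac a2(u_0+u_d)-\sum_{t=1}^d\frac{u_{t-1}+u_t}2+\frac{a-1}2\sum_{t=1}^d|\nabla_t|\\
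&=\frac{a-d}2(u_0+u_d)+\sum_{t=1}^d\Big[\frac{a-1}2|\nabla_t|-\Big(\frac{d+1}2-t\Big)\nabla_t\Big].
\end{aligned}
$$

We bound $B$ for the three gap lengths that occur.

- *Regular gap, $d=a$.* An upward move at step $t$ costs $(t-1)|\nabla_t|$, and a downward move costs $(a-t)|\nabla_t|$. So an upward move at the first step and a downward move at the last step are *free*. Every other move costs at least $I-\kappa$.
- *Short gap, $d=a-1$.* Each bracket is at least $|\nabla_t|/2$. Hence $B\ge\frac12(u_0+u_d+\sum_t|\nabla_t|)\ge\max_tu_t$.
- *Long gap, $d=a+1$.* The first bracket is at least $-\nabla_1/2$, the last is at least $\nabla_d/2$, and the others are at least $|\nabla_t|/2$. Hence $B\ge-\frac12(u_1+u_{d-1})+\frac12\sum_{t=2}^{d-1}|\nabla_t|\ge-\min_{0<t<d}u_t$.

**A cheap path for RR.** On $m$ consecutive regular gaps, define the tent

$$
y_t=\min\{\lceil t/a\rceil,\lceil(am-t)/a\rceil\},\qquad0\le t\le am.
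$$

It starts and ends at 0 and makes only free moves. For $0\le2j<m$, it exceeds level $j$ in exactly $a(m-2j)-1$ slots. Its area is therefore

$$
A_m=a\lfloor(m+1)^2/4\rfloor-\lceil m/2\rceil.
$$

Under (6), stay at level 0 during each short gap, and follow the tent with $m=l-1$ in between. Every $B$ vanishes, so this path has

$$
H=-kA_{l-1}.\tag{21}
$$

We will also use

$$
A_{l-1}-A_{l-4}\ge a\,\frac{l^2-1-(l-3)^2}4-2=\frac{3I-5a-1}2.\tag{22}
$$

**Every path for $\pi^*$ costs more.** In a period of (7), call the first four gaps the *head* and the others the *tail*. For a given path, define the following quantities in each period:

- $p$ and $q$ are the highest levels in the first and the second short gap, endpoints included.
- $z$ is the lowest level in the interior of the long gap.
- $r$ and $r'$ count the non-free moves in the regular gap of the head and in the tail, respectively.

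The bounds on $B$ give, for this period,

$$
\sum B\ge U(p)+U(q)-U(z)+(I-\kappa)(r+r').\tag{23}
$$

The first interior slot of the long gap has level at most $p+1$. The long gap ends at a level of at least $z-1$, and the following regular gap descends by at most $1+r$. Hence

$$
p-z+1\ge0,\qquad q-z+2+r\ge0.\tag{24}
$$

The head has length $4a-1$, so $p-q\le4a-1$. Its area is at most

$$
(a-1)p+(a+1)(p+a+1)+a(q+a)+(a-1)q\le\big(2a-\tfrac12\big)(p+q)+2a^2+4a+1.
$$

Index the tail by $0\le t\le L$, where $L=a(l-4)$. Let $p'$ be the value of $p$ in the next period, or the final level if there is no next period. The first $t$ steps of the tail contain at most $\lceil t/a\rceil$ free upward moves. Its last $t$ steps contain at most $\lceil t/a\rceil$ free downward moves. So for $t\le L/2$,

$$
x_t+x_{L-t}\le q+p'+r'+2\lceil t/a\rceil.
$$

The area of the tail is therefore at most $\frac L2(q+p'+r')+A_{l-4}$.

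Now sum over the periods. We have $2a-\frac12+\frac L2=\frac I2$, and the sum of the $p'$ exceeds the sum of the $p$ by at most $l$. Thus

$$
\operatorname{area}(x)\le\frac{lI}2+\sum_{\text{periods}}\Big[\frac I2(p+q+r')+A_{l-4}+2a^2+4a+1\Big].\tag{25}
$$

Combine (22), (23) and (25). The total coefficient of $r'$ is $I/2-\kappa\ge0$, so that term can be dropped. The remaining constants satisfy $2a^2+4a+1+\frac{5a+1}2\le\kappa-1$ for $a\ge2$. We obtain

$$
H(x)+kA_{l-1}\ge-\frac{lI}2+\sum_{\text{periods}}\Theta,
$$

where

$$
\Theta=\frac I2(p-z+1)+\frac I2(q-z+2+r)+\Big(\frac I2-\kappa\Big)r+\kappa\big(\chi(p)+\chi(q)-\chi(z)-1\big)+1.
$$

We claim that $\Theta\ge1$. By (24), the numbers $p-z+1$, $q-z+2+r$ and $r$ are nonnegative integers.

- If one of them is positive, then $\Theta\ge(I/2-\kappa)-3\kappa+1\ge1$, because $I\ge8\kappa$.
- If all three vanish, then $p=z-1$, $q=z-2$ and $z\ge2$. The value of $\chi(z-1)+\chi(z-2)-\chi(z)$ is 1 for $z=2$, 2 for $z=3$, and 1 for $z\ge4$. Again $\Theta\ge1$.

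Every path for $\pi^*$ therefore satisfies

$$
H(x)\ge-kA_{l-1}+k-lI/2.\tag{26}
$$

**Comparison.** Let $k=\lfloor T/I\rfloor\ge2$. Any window of $T$ slots contains $k-1$ whole periods and is contained in $k+2$ whole periods. Apply (20) and (26) to the inner block for $\pi^*$, and apply (20) and (21) to the outer block for RR. For constants independent of $T$,

$$
\frac{v_{\pi^*}(T)}{v_{\rm RR}(T)}\le C'(3^I\delta)^k=C'2^{-Ik}\le C\,2^{-T}.
$$

Since $v_{\rm RR}(T)>0$, the finitely many smaller values of $T$ are covered by enlarging $C$.

Finally, let $\varrho=\limsup_Tv_{\rm RR}(T)^{1/T}$. It lies in $(0,1]$ because $\varphi>0$. Choose $\theta$ with $e^\theta=3/(2\varrho)$. For a periodic schedule, the long-run average of $\mathbb E\,e^{\theta h_i(t)}$ is finite exactly when $\sum_Te^{\theta T}v_\pi(T)$ converges. By the root test, this series converges for $\pi^*$ and diverges for RR. ∎
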